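# Proportionally Fair Clustering of Distributions in All but Finitely Many Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A set of $k$ centers is in the exact core of a distribution if no new location is strictly preferred by more than a $1/k$ fraction of the population. Mandal, Shah, and Yu proved that every density on $\mathbb R^D$ with $D\le5$ has an exact core for all sufficiently large $k$, and asked whether this holds in every dimension. We prove that it holds in all but finitely many dimensions. Their dimension-dependent deviation constant $b_D$ was known only to be at most $4.911$ in high dimensions. We show that $b_D\le1-0.87^D$ for all sufficiently large $D$. The proof uses a random periodic arrangement built in four stages, with later stages choosing locations that earlier stages serve poorly. In the dimensions covered, we also weaken the known sufficient condition for measures with atoms.

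## 1 Introduction

Consider a service that offers $k$ standard plans to customers whose needs are points in a feature space. Each customer takes the closest plan. If more than a $1/k$ fraction of the customers would all rather have the same missing plan, they can object that their numbers entitle them to it. A choice of plans that admits no such objection is in the *exact core*.

For a fixed $k$, the core can be empty. Mandal et al. (2026) therefore fixed the population and let $k$ grow. Their Theorem 6 gives exact cores for all sufficiently large $k$ in two cases: the population has a density in dimension at most five, or more than $3911/4911$ of its mass is atomic. For densities in $\mathbb R^D$, they showed that the least achievable deviating mass is asymptotic to $b_D/k$, and used the integer lattice to prove $b_D<1$ for $D\le5$.

That lattice fails in dimension six. The location $(1/2,\dots,1/2)$ attracts every $x$ with $\max_i|x_i-1/2|\le1$ and $\sum_i|x_i-1/2|<3/2$, a set of volume $(3^6-6)/6!>1$. Their first open question is the following.

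*Does every density, in every dimension, have an exact core for all sufficiently large $k$? Is $b_D$ always below one?*

### 1.1 Our Results

In Section 3, we answer both parts positively with at most finitely many exceptional dimensions. There is an absolute constant $D_0$ such that the following hold for every $D\ge D_0$.

- Every absolutely continuous probability measure on $\mathbb R^D$ has an exact core for all sufficiently large $k$ (Theorem 1).
- The same holds for every measure with no singular continuous part, and for every measure whose atomic mass exceeds $3.911$ times its singular continuous mass. This extension also applies when $D\le5$ (Theorem 1).
- The asymptotic constant satisfies $b_D\le1-(16/27)^{D/4+o(D)}<1$ (Theorem 2).

We do not compute $D_0$, and the value implicit in the proof is very large. The dimensions $6\le D<D_0$ remain open.

### 1.2 Related Work

**Proportional fairness.** The core for finite clustering is due to Chen et al. (2019). Micha & Shah (2020) and Cookson et al. (2026) give guarantees that relax the required improvement in distance. Relaxing the coalition size instead, the committee theorem of Song et al. (2026) gives the factor $4.911$; see also Charikar et al. (2026). The closest work is that of Mandal et al. (2026), who transfer this factor to distributions and reduce the problem for densities to periodic arrangements. We use both results. To our knowledge, $4.911$ was the best bound on $b_D$ for large $D$.

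**Voronoi games and random cells.** A deviation is a one-point reply in the one-round Voronoi game, studied for continuous populations by Cheong et al. (2004) and for finite planar populations by de Berg & van Wordragen (2026). Alishahi & Sharifitabar (2008) showed that the volume of a typical Poisson–Voronoi cell has exponentially small variance in high dimensions. Their exponential rate, $(16/27)^{D/2}$, is that of the quantity $\sigma^2$ below.

**Probabilistic tools.** Gamarnik & Li (2018) showed that an incremental greedy procedure for finding a large Gaussian submatrix beats local search by a factor of $4/3$. Our construction exploits the same effect. Our Gaussian comparison follows the smooth-maximum method of Chatterjee (2005) and Chernozhukov et al. (2013), used for martingales by Belloni & Oliveira (2018). Our concentration argument uses couplings in the spirit of Chazottes et al. (2007).

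## 2 Preliminaries

Distances are Euclidean, and centers may be placed anywhere in $\mathbb R^D$.

**Definition 1 (Core and deviating mass).** Against a center set $C$, a challenger $y$ *captures* $V(C,y)=\{x:|x-y|<d(x,C)\}$. A nonempty set of at most $k$ centers is an *exact core* for a Borel probability measure $\mu$ if $\mu(V(C,y))\le1/k$ for every $y$. Let $\delta(\mu,k)$ be the infimum of $\sup_y\mu(V(C,y))$ over nonempty sets $C$ of at most $k$ centers.

**Definition 2 (Periodic arrangements).** A periodic set $P$ is a finite union of translates of a full-rank lattice. If it has $\lambda$ points per unit volume, put $\gamma(P)=\lambda\sup_y\operatorname{vol}V(P,y)$.

We use two results of Mandal et al. (2026).

**Fact 1** (their Lemmas 2 and 9)**.** *Let $b_D=\inf_P\gamma(P)$, over periodic sets in $\mathbb R^D$. Every absolutely continuous probability measure $\mu$ on $\mathbb R^D$ satisfies $k\delta(\mu,k)\to b_D$. Moreover, $b_D<1$ for $D\le5$.*

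**Fact 2** (their Theorem 2)**.** *For every Borel probability measure on $\mathbb R^D$ and every $k$, some set of at most $k$ centers limits every challenger to mass $4.911/k$.*

Every measure decomposes uniquely into an atomic part, an absolutely continuous part, and a *singular continuous* part. The last has no atoms and is carried by a Lebesgue null set.

## 3 Exact Cores for Sufficiently Large $k$

**Theorem 1 (Exact cores in all but finitely many dimensions).** *There is an integer $D_0$ with the following property. Let $D\le5$ or $D\ge D_0$, and let $\mu$ be a Borel probability measure on $\mathbb R^D$. Then $\mu$ has an exact core for every sufficiently large $k$ in each of the following cases.*

- *Its singular continuous part is zero. This includes all absolutely continuous measures.*
- *Its atomic mass exceeds $3.911$ times its singular continuous mass.*

For comparison, the earlier atomic condition requires the atomic mass to exceed $3.911$ times *all* the remaining mass. The main work is the following bound.

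**Theorem 2 (The asymptotic constant in high dimensions).** *As $D\to\infty$,*
$$b_D\le1-(16/27)^{D/4+o(D)}.$$
*In particular, $b_D\le1-0.87^D$ for all sufficiently large $D$.*

We first describe the idea informally. Against independent random centers of density one, a fixed challenger captures volume one on average. The volume fluctuates on a scale $\sigma\approx(16/27)^{D/4}$. It is approximately its mean minus $\sigma H(y)$, where $H$ is a weighted count of the centers around $y$, standardized to have mean zero and variance one. The best challenger finds the minimum of $H$, say $-M$, and gains $\sigma M$.

The centers can seek out low values of $H$ too. A search within a small ball already finds a value almost as low as the global minimum. When a fraction $t$ of the centers has been placed, that value is about $-\sqrt t\,M$. Such choices lower the mean captured volume. Each pair of centers affects the mean through both of its members, which gives a factor of two. With four equal stages, the mean falls by
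$$2\sigma\cdot\frac14\sum_{j=0}^3\sqrt{j/4}\,M=\frac{1+\sqrt2+\sqrt3}{4}\,\sigma M>1.036\,\sigma M.$$
This exceeds the challenger's gain.

The difficulty is to show that the dependence between stages does not disturb these exponentially small quantities. It can matter for a challenger close to an existing center, but such a challenger loses far more volume to that center. Appendices A–C control the dependence, Appendix D computes the gain, and Appendix E proves both theorems.

## 4 Discussion

Theorem 1 confines any density with empty cores at infinitely many budgets to a bounded range of dimensions. In particular, it gives exact cores for all large $k$ for log-concave densities in dimension at least $D_0$. It does not settle the conjecture of Mandal et al. (2026) that Gaussians have an exact core for *every* $k$.

Our comparison of local and global minima has relative error $O(\sqrt{\log\log D/\log D})$, so the remaining dimensions seem to need another argument.

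**Open Question 1.** Is $b_D<1$ for $6\le D<D_0$?

## AI Use Statement

The arguments and text of this paper were produced by an AI system. The new proofs use no computer calculations.

# Appendix

## A The Random Arrangement

### A.1 Conventions and Standard Tools

Until the proof of Theorem 1, the dimension $D$ is sufficiently large. Balls are open. We normalize volume, including in integrals, norms, and convolutions, so that a ball of radius $r$ has volume $r^D$. This does not change $\gamma(P)$. Put
$$N=100^D,\quad L=D^4,\quad R=L^{1/D}=1+o(1),\quad \eta=\frac1{\log D},\quad \omega=10^{-4},\quad \varepsilon=2ND^{-D}.$$

We write $a\lesssim b$ for $a\le e^{o(D)}b$, and $a\ll b$ for $a\le e^{-cD}b$ with an absolute constant $c>0$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(e^{-cD^4})$. All these estimates are uniform in the points, sets, and indices involved. We may therefore intersect $e^{O(D^3)}$ such events. Their complements contribute negligibly to expectations of variables bounded by $e^{O(D^3)}$.

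We use three standard results.

- **Freedman's inequality** (Freedman, 1975). For martingale differences with $|Y_i|\le b$,
$$\Pr\Big[\Big|\sum Y_i\Big|\ge t,\ \sum\mathbb E_{i-1}Y_i^2\le s^2\Big]\le2e^{-t^2/(2s^2+2bt)}.$$
We take $t=D^4(s+b)$. Thus, if the variance bound holds w.o.p., then $|\sum Y_i|\lesssim s+b$ w.o.p.
- **Gaussian maxima** (Boucheron et al., 2013). The maximum $X$ of $J$ jointly Gaussian standard normal variables satisfies $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2/2}$. If all pairwise correlations are at most $1/2$, Sudakov's inequality gives $\mathbb EX\ge c\sqrt{\log J}$.
- **Minkowski–Hlawka** (Rogers, 1964). If a ball about the origin has volume below $N$, some lattice of covolume $N$ has no nonzero point in it.

### A.2 The Construction

Choose a lattice $\Lambda$ of covolume $N$ and minimum distance at least $99$, and let $\Omega=\mathbb R^D/\Lambda$. We identify balls of radius at most $20$ in this torus with Euclidean balls.

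Unit balls spaced two apart along a shortest path are disjoint, so $\Omega$ has diameter at most $2N$. Hence every point of $\Omega$ is within $\varepsilon$ of the subgroup $\Gamma=(D^{-D}\Lambda)/\Lambda$, which has $D^{D^2}\le e^{D^3}$ elements. Put $Q=\Gamma\cap B(0,\eta)$.

Define the radial functions
$$K_r(z)=\operatorname{vol}(B(0,r)\cap B(z,r)),\qquad K=K_R,\qquad g(z)=\int_{B(0,R)}e^{-|x|^D}\mathbf 1[|x-z|<|x|]\,dx.$$
Fubini's theorem and the symmetry $x\mapsto z-x$ give
$$\int_0^Le^{-v}K_{v^{1/D}}(z)\,dv=\int\big(e^{-\max(|x|,|x-z|)^D}-e^{-L}\big)_+dx=2g(z)-e^{-L}K(z).\tag{1}$$
Let
$$\Sigma=\{z:\big||z|^2-4/3\big|\le\omega\},\qquad \sigma=\|g\mathbf 1_\Sigma\|_2,\qquad h=g\mathbf 1_\Sigma/\sigma,\qquad h_y=h(\cdot-y).$$

**Definition 3 (Four-stage arrangement).** Put $n=N/4$. Stage $j\in\{0,1,2,3\}$ selects the centers $c_i\in\Omega$ with $jn<i\le(j+1)n$, independently given the earlier stages. Let $\phi_j(y)=\sum_{l\le jn}h_y(c_l)$. To select a center, draw $x$ uniformly from $\Omega$, draw $a\in Q$ with probability proportional to $e^{-L\phi_j(x+a)}$, and output $x+a$.

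Stage zero is uniform. Write $\mathbb E_i$ for expectation given $c_1,\dots,c_i$. Let $\rho_i$ be $N$ times the conditional law of $c_i$ given its predecessors, and write $\rho_i(f)=\int f\,d\rho_i$. For $f\ge0$, put $f^*(x)=\max_{a\in Q}f(x+a)$. Then
$$\rho_i(f)\le\int f^*,\qquad \rho_i\le e^{D^3}\operatorname{vol},\qquad \mathbb E\rho_i=\operatorname{vol}.\tag{2}$$
The first two bounds hold for every history. The last identity holds because the joint law of the centers is translation invariant.

### A.3 Kernel Estimates

The following operator will bound the effect of one center on a later stage:
$$\mathcal Tf=4L\,(f^**h^*),\qquad \|f\|_\circ=\sum_{\ell=0}^3\|(\mathcal T^\ell f)^*\|_2.$$
Both $\mathcal T$ and $\|\cdot\|_\circ$ are monotone, positively homogeneous, and subadditive on nonnegative functions, and both respect translations.

Let $p_t$ be the density of $\mathcal N(0,(t/D)I)$ with respect to our volume. For fixed $t$, Stirling's formula gives
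$$p_t(z)=e^{o(D)}(e/t)^{D/2}e^{-D|z|^2/(2t)},\qquad \|p_t\|_2\lesssim\Big(\frac e{2t}\Big)^{D/4},\qquad \mathbf 1_{B(0,\sqrt t+o(1))}\lesssim t^{D/2}p_t.$$
Also $p_t*p_s=p_{t+s}$. Since $\eta\to0$, a bound $f\lesssim p_t$ or $f\lesssim\sqrt{p_t}$ passes to $f^*$ whenever $f$ is supported in $B(0,10)$.

For a unit vector $u$ and $0\le s\le3/4$, inscribing a cone in a cap gives
$$\operatorname{vol}\{x\in B(0,1):\langle x,u\rangle>s\}\gtrsim(1-s^2)^{D/2}.\tag{3}$$

**Lemma 1.** *Put $\bar K=\sigma\sqrt{p_{4/3}}$ and $K_{\rm out}=K\mathbf 1_{\{|z|\ge1\}}$.*

*(a) We have $\sigma=(16/27)^{D/4}e^{o(D)}$ and $g\le K\lesssim\bar K$.*

*(b) On $\Sigma$, $\bar K$ is within a factor $e^{\omega D}$ of $(2/3)^{D/2}$. Moreover, $h^2\lesssim p_{4/3}$, $\|h\|_\infty\ll1$, and $\int h^*\le1.08^D$.*

*(c) Each of $\|K_{\rm out}\|_\infty$, $\int(K\mathbf 1_{B(0,1)})^*$, and $\|(K\mathbf 1_{\Sigma^c})^*\|_2$ is $\ll\sigma$.*

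*(d) Let $0\le f\lesssim p_t$ be supported in $B(0,3)$, with $1\le t\le2$. Then $\|\mathcal Tf\|_\circ+\|\mathcal Tf\|_\infty\ll1$. If $t\ge5/3$, then also $\|f\|_\circ\le e^{-D/25}$.*

*(e) We have $\|\mathcal TK\|_\circ\ll\sigma$ and $\sup_{|z|\ge1/2}\mathcal TK(z)\ll\sigma$.*

*Proof.* (a) Clearly $g\le K$. The intersection defining $K(z)$ lies in the ball about $z/2$ of squared radius $R^2-|z|^2/4$. Using $1+x\le e^x$,
$$K(z)\le(R^2-|z|^2/4)_+^{D/2}\lesssim(2/3)^{D/2}e^{-\frac{3D}{16}(|z|^2-4/3)}\lesssim(16/27)^{D/4}\sqrt{p_{4/3}(z)}.\tag{4}$$
This bounds $\sigma$ from above. By (3), $g\gtrsim(2/3)^{D/2}$ on $\Sigma\cap B(0,\sqrt{4/3})$. That set has volume $\gtrsim(4/3)^{D/2}$, which gives the matching lower bound.

(b) On $\Sigma$, the density $p_{4/3}$ is within a factor $e^{3\omega D/8+o(D)}$ of $(3/4)^{D/2}$. Together with (a), this gives the first three assertions and
$$h^*\lesssim(4/3)^{D/4}e^{\omega D}p_{4/3}.\tag{5}$$
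The last assertion follows because $(4/3)^{1/4}e^\omega<1.08$.

(c) By (4), $\|K_{\rm out}\|_\infty\lesssim(9/16)^{D/4}$, and $9/16<16/27$. Under $p_{4/3}$, the event $\big||z|^2-4/3\big|>\omega/2$ has probability $\ll1$ by the chi-squared tail bound. This proves the third estimate. The second follows from the third by Cauchy–Schwarz, since $(1+\eta)^D\lesssim1$.

(d) For $\ell\le4$, the function $(\mathcal T^\ell f)^*$ is supported in $B(0,10)$. Iterating (5) gives $(\mathcal T^\ell f)^*\lesssim(4/3)^{\ell D/4}e^{\ell\omega D}p_{t+4\ell/3}$. Hence
$$\|(\mathcal T^\ell f)^*\|_2\lesssim\theta(t,\ell)^{D/4}e^{\ell\omega D},\qquad \theta(t,\ell)=\frac{e(4/3)^\ell}{2t+8\ell/3}.\tag{6}$$
The function $\theta$ decreases in $t$ and takes the following values.

| | $\ell=1$ | $\ell=2$ | $\ell=3$ | $\ell=4$ |
|---|---|---|---|---|
| $t=1$ | $2e/7$ | $8e/33$ | $32e/135$ | $128e/513$ |
| $t=2$ | $e/5$ | $4e/21$ | $16e/81$ | $64e/297$ |

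The first row is below $0.78$, and $\theta(5/3,0)=3e/10<0.82$. This proves both bounds on $\|\cdot\|_\circ$. Also $\|\mathcal Tf\|_\infty\le4L\|h\|_\infty\int f^*\ll1$.

(e) We have $K=\mathbf 1_{B(0,R)}*\mathbf 1_{B(0,R)}\lesssim p_2$. The second row of the table is at most $(4e/11)(16/27)<0.99\cdot16/27$. Since $0.99^{1/4}e^{4\omega}<1$, (6) gives the first bound. Finally, $h\le K/\sigma$ gives
$$\mathcal TK(z)\lesssim\sigma\big(\sqrt{p_{4/3}}*\sqrt{p_{4/3}}\big)(z)=\sigma e^{-3D|z|^2/32}.\qquad\square$$

## B Concentration Across the Stages

Suppose that one center of an earlier stage moves from $z$ to $z'$, changing $\rho_i$ to $\rho_i'$. For a fixed $x$, each $\phi_j(x+a)$ changes by at most $b=h^*(x-z)+h^*(x-z')\ll1$. Each selection probability changes by a factor between $e^{-2Lb}$ and $e^{2Lb}$, so the law of $a$ changes by at most $4Lb$ in $\ell^1$. Since $h^*$ is even, integrating over $x$ gives
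$$\int f\,d|\rho_i-\rho_i'|\le\mathcal Tf(z)+\mathcal Tf(z')\qquad(f\ge0).\tag{7}$$

**Definition 4 (Influence).** A function of the centers has *influence $f$* if, in every configuration, moving one center from $z$ to $z'$ changes its value by at most $f(z)+f(z')$.

**Lemma 2.** *Let $F(c_1,\dots,c_m)$ have bounded influence $f$. Let $X$ be a fixed, possibly empty, measurable subset of a ball of radius $3/4$. Then w.o.p. either one of $c_1,\dots,c_m$ lies in $X$, or*
$$|F-\mathbb EF|\lesssim\|f\|_\circ+\sup_{z\notin X}f(z).$$

*Proof.* Let $F_j$ be the expectation of $F$ given stages $0,\dots,j$. The sampling rule defines it for every configuration.

Suppose $F_j$ has influence $f_j$. Move a center of an earlier stage from $z$ to $z'$, and couple the two versions of each stage-$j$ center maximally and independently. By (7), the expected change in $F_j$ due to the disagreeing pairs is at most $(n/N)(\mathcal Tf_j(z)+\mathcal Tf_j(z'))$. Thus $F_{j-1}$ has influence $f_j+\mathcal Tf_j$. Starting from $F_3=F$, every $F_j$ has influence
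$$\bar f=f+3\mathcal Tf+3\mathcal T^2f+\mathcal T^3f.$$
Put $s=\|\bar f^*\|_2\le3\|f\|_\circ$. For $1\le\ell\le3$, Cauchy–Schwarz and $\|h^*\|_2\lesssim1$ give $\|\mathcal T^\ell f\|_\infty\lesssim\|f\|_\circ$.

Centers within a stage are conditionally independent. The differences $Y_i=\mathbb E_iF-\mathbb E_{i-1}F$ therefore satisfy $|Y_i|\le\bar f(c_i)+\rho_i(\bar f)/N$. By (2), $\rho_i(\bar f^2)\le s^2$. Hence $\sum\mathbb E_{i-1}Y_i^2\le4s^2$ and $\rho_i(\bar f)/N\le s$.

Let $Y_i'=Y_i\mathbf 1[c_i\notin X]$. Then $|Y_i'|\lesssim\|f\|_\circ+\sup_{X^c}f$. Since $\mathbb E_{i-1}Y_i=0$ and $\rho_i(X)\le(3/4+\eta)^D\le1$, Cauchy–Schwarz gives
$$\sum_i|\mathbb E_{i-1}Y_i'|\le2s\Big(\sum_i\rho_i(X)/N\Big)^{1/2}\le2s.$$
If $c_1,\dots,c_m$ avoid $X$, then $F-\mathbb EF=\sum_{i\le m}Y_i'$. Freedman's inequality for $Y_i'-\mathbb E_{i-1}Y_i'$ finishes the proof. $\square$

Let $I_m(S)$ indicate that none of $c_1,\dots,c_m$ lies in $S$. With $q=1-\operatorname{vol}(S)/N$, telescoping $q^{m-i}I_i(S)$ gives
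$$I_m(S)=q^m-\sum_{i\le m}q^{m-i}I_{i-1}(S)\Big(\mathbf 1[c_i\in S]-\frac{\operatorname{vol}S}N\Big).\tag{8}$$

**Lemma 3.** *Fix indices $i,m$, points $y,y'$, and a measurable subset $S$ of a ball of radius $R$.*

*(a) W.o.p., $|\rho_i(S)-\operatorname{vol}S|\ll1$.*

*(b) W.o.p., $|\rho_i(h_yh_{y'})-\int h_yh_{y'}|\ll1$.*

*(c) W.o.p., either $B(y,1/2)$ contains a center or $|\rho_i(h_y)-\int h|\ll1$.*

*(d) We have $|\mathbb EI_m(S)-e^{-m\operatorname{vol}(S)/N}|\ll1$.*

*Proof.* By (2) and (7), $\rho_i(f)$ has mean $\int f$ and influence $\mathcal Tf$.

For (a) and (b), apply Lemma 2 with $X=\varnothing$ and Lemma 1(d). Here we use $\mathbf 1_S\lesssim p_1$ after translation, $h_yh_{y'}\le h_y^2+h_{y'}^2$, and $h^2\lesssim p_{4/3}$. For (c), use $X=B(y,1/2)$, the bound $h\le K/\sigma$, and Lemma 1(e).

For (d), taking expectations in (8) gives $|\mathbb EI_m(S)-q^m|\le\max_i\mathbb E|\rho_i(S)-\operatorname{vol}S|\ll1$. Finally, $q^m=e^{-m\operatorname{vol}(S)/N}+O(L^2/N)$. $\square$

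## C Linearizing the Captured Volume

A point $x$ is captured by $y$ when the closed ball about $x$ through $y$ contains no center. We approximate volumes defined by such conditions with sums over individual centers. Centers within distance one of $y$ are ignored, because their individual effects can be large.

For a function $\kappa$, define
$$Z_m[\kappa](y)=\sum_{i\le m}\Big(\kappa(c_i-y)-\frac{\rho_i(\kappa(\cdot-y))}N\Big).$$

**Lemma 4.** *Fix $m\le N$, a measurable set $A\subseteq B(0,R)$, and a measurable function $r:A\to[0,R]$. Put $S_x=B(x,r(x))\setminus B(0,1)$ and*
$$U(y)=\int_AI_m(y+S_x)\,dx,\qquad \kappa(z)=\mathbf 1_\Sigma(z)\int_Ae^{-mr(x)^D/N}\mathbf 1[|z-x|<r(x)]\,dx.$$
*For each fixed $y$, the following hold w.o.p.*

*(a) We have $|U(y)-\mathbb EU(0)|+|Z_m[\kappa](y)|\lesssim\sigma$.*

*(b) If $c_1,\dots,c_m$ avoid $B(y,1/2)$, then $|U(y)-\mathbb EU(0)+Z_m[\kappa](y)|\ll\sigma$.*

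*Proof.* By translation invariance, take $y=0$. The set $\{x\in A:z\in S_x\}$ has volume at most $K_{\rm out}(z)$. Hence $U(0)$ has influence $K_{\rm out}$, and $0\le\kappa\le K_{\rm out}$. Lemma 1 gives $\|K_{\rm out}\|_\circ\lesssim\sigma$ and $\|K_{\rm out}\|_\infty\ll\sigma$. Part (a) follows from Lemma 2 and Freedman's inequality.

For (b), put $q_x=1-\operatorname{vol}(S_x)/N$ and
$$w_i(x)=q_x^{m-i}I_{i-1}(S_x),\qquad \kappa_i(z)=\int_Aw_i(x)\mathbf 1[z\in S_x]\,dx,\qquad \xi_i(x)=\rho_i(S_x)-\operatorname{vol}S_x.$$
Integrating (8) gives
$$U(0)=\int_Aq_x^m\,dx-\sum_{i\le m}\Big(\kappa_i(c_i)-\frac{\rho_i(\kappa_i)}N\Big)-\Theta,\qquad \Theta=\frac1N\sum_{i\le m}\int_Aw_i\xi_i.\tag{9}$$
The middle sum is a martingale. We show that $\Theta$ is nearly constant and that $\kappa_i$ can be replaced by $\kappa$.

*Step 1: the term $\Theta$.* Let $\zeta\ll1$ be the deterministic bound in Lemma 3(a). Define $\Theta'$ by truncating each $\xi_i(x)$ to $[-\zeta,\zeta]$. By Fubini's theorem, $\mathbb E|\Theta-\Theta'|=O(e^{-cD^4})$. Markov's inequality then gives $|\Theta-\Theta'|\ll\sigma$ w.o.p.

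Move one center from $z$ to $z'$. The changes in the $w_i$ alter $\Theta'$ by at most $\zeta(K_{\rm out}(z)+K_{\rm out}(z'))$. The changes in the $\xi_i$ alter it by at most
$$\max_i\int_A|\rho_i-\rho_i'|(S_x)\,dx\le\max_i\int K\,d|\rho_i-\rho_i'|\le\mathcal TK(z)+\mathcal TK(z').$$
Thus $\Theta'$ has influence $\zeta K_{\rm out}+\mathcal TK$. Apply Lemma 2 with $X=B(0,1/2)$, and use Lemma 1(e). W.o.p., if $c_1,\dots,c_m$ avoid this ball, then $|\Theta-\mathbb E\Theta|\ll\sigma$.

*Step 2: the mean of $\kappa_i(z)$.* Fix $z\in\Sigma$. Lemma 3(d) gives $|\mathbb Ew_i(x)-e^{-m\operatorname{vol}(S_x)/N}|\ll1$. If $|x|\ge1/2$, then $0\le r(x)^D-\operatorname{vol}S_x\le K(x)\ll1$ by (4). The remaining points $x$ have volume at most $2^{-D}$. Therefore
$$|\mathbb E\kappa_i(z)-\kappa(z)|\le e^{-cD}K(z)+2^{-D}\ll\bar K(z).$$

*Step 3: concentration of $\kappa_i(z)$.* Put $s^2=2/3+\omega$. Every $x$ contributing to $\kappa_i(z)$ lies in $B(0,R)\cap B(z,R)\subseteq B(z/2,s)$. So $\kappa_i(z)$ has influence
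$$f(u)=\mathbf 1[|u|\ge1]\operatorname{vol}\big(B(z/2,s)\cap B(u,R)\big)\lesssim s^Dp_{1+s^2}(u-z/2).$$
Lemma 1(b),(d) give $\|f\|_\circ\le s^De^{-D/25}\ll\bar K(z)$.

Let $X_z=\{u:|u|\ge1,\ |u-z/2|^2<1/2\}$, and call $z$ *blocked* if $X_z$ contains a center. If $|u-z/2|^2\ge1/2$, every $x\in B(z/2,s)\cap B(u,R)$ satisfies
$$\Big|x-\frac56\cdot\frac z2-\frac u6\Big|^2=\frac56\Big|x-\frac z2\Big|^2+\frac16|x-u|^2-\frac5{36}\Big|u-\frac z2\Big|^2\le\frac{47}{72}+\omega.$$
Thus $f\le(47/72+\omega)^{D/2}\ll\bar K(z)$ outside $X_z$. By Lemma 2 and Step 2, for each $z\in\Sigma$, w.o.p. either $z$ is blocked or
$$|\kappa_i(z)-\kappa(z)|\ll\bar K(z).\tag{10}$$

*Step 4: replacing $\kappa_i$.* We claim that $\rho_i((\kappa_i-\kappa)^2)\ll\sigma^2$ w.o.p. We always have $|\kappa_i-\kappa|\le K_{\rm out}$. Split the integral into four parts.

- Points outside $\Sigma$ contribute $\ll\sigma^2$, by (2) and Lemma 1(c).
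- Points of $\Sigma$ satisfying (10) contribute $\ll\sigma^2$, since $\rho_i(\bar K^2\mathbf 1_\Sigma)\lesssim\sigma^2$.
- Unblocked points of $\Sigma$ violating (10) have expected volume $O(Ne^{-cD^4})$. By Markov's inequality and $\rho_i\le e^{D^3}\operatorname{vol}$, they contribute $\ll\sigma^2$ w.o.p.
- If a center $u$ blocks $z$, then $|u|^2+|u-z|^2=2|u-z/2|^2+|z|^2/2<1.7$. Hence $|u|^2<1.7$ and $|u-z|^2<0.7$. By (2) and Freedman's inequality, w.o.p. there are $\lesssim1.7^{D/2}$ centers in $B(0,\sqrt{1.7})$. Each blocks a set of $\rho_i$-mass $\lesssim0.7^{D/2}$. Blocked points therefore contribute $\lesssim(1.19\cdot4/9)^{D/2}e^{2\omega D}\ll\sigma^2$.

The claim follows, simultaneously for all $i\le m$. The martingale
$$\sum_{i\le m}\Big((\kappa_i-\kappa)(c_i)-\frac{\rho_i(\kappa_i-\kappa)}N\Big)$$
thus has total conditional variance $\ll\sigma^2$ w.o.p. Its increments are at most $2\|K_{\rm out}\|_\infty\ll\sigma$ in absolute value. By Freedman's inequality, its absolute value is $\ll\sigma$ w.o.p. Combining this with (9) and Step 1 proves (b). $\square$

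## D The Gain From Four Stages

Put $H_m=Z_m[h]$. Let $(G_a)_{a\in\Gamma}$ be a centered Gaussian vector with covariances $\int h_ah_b$. Its coordinates have variance one. For nonempty $A\subseteq\Gamma$, let $M(A)=\mathbb E\max_{a\in A}G_a$, and write $M=M(Q)$.

### D.1 Local and Global Extremes

**Lemma 5.** *We have $c\sqrt{D\log D}\le M\le\sqrt{2D^3}$ and $M(\Gamma)=(1+o(1))M$.*

*Proof.* The upper bound follows from $\#Q\le e^{D^3}$.

The function $h^2$ is a radial probability density supported in $B(0,\sqrt2)$. By Chebyshev's inequality, it gives the halfspace $\{z:\langle z,a\rangle\ge|a|^2/2\}$ mass at most $8/(D|a|^2)$. Split $\int h_0h_a$ along the boundary of this halfspace and apply Cauchy–Schwarz on each side. For $D^{-1/4}\le|a|\le2\eta$, this gives $\int h_0h_a\le2\sqrt8\,D^{-1/4}\le1/2$.

Take a maximal $D^{-1/4}$-separated subset of $Q$. The balls of radius $2D^{-1/4}$ about its points cover $B(0,\eta/2)$, so it has at least $(\eta D^{1/4}/4)^D$ points. Sudakov's inequality gives the lower bound.

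A maximal $\eta$-separated subset of $\Gamma$ has $J\le N(2/\eta)^D$ points, and the corresponding translates of $Q$ cover $\Gamma$. The maximum of $G$ on each translate has mean $M$. The exponential moment bound for Gaussian maxima gives
$$M\le M(\Gamma)\le M+\sqrt{2\log J}=M+O(\sqrt{D\log\log D}).\qquad\square$$

**Lemma 6.** *Uniformly in $x\in\Omega$, $m\le N$, and nonempty $A\subseteq\Gamma$,*
$$\mathbb E\max_{a\in A}\big(-H_m(x+a)\big)=\sqrt{m/N}\,M(A)+o(1).$$

*Proof.* The function $\Psi(u)=L^{-1}\log\sum_{a\in A}e^{Lu_a}$ is within $1/D$ of $\max_au_a$. Let $\pi_a(u)$ be the probabilities proportional to $e^{Lu_a}$. Differentiation gives $\sum_{a,b}|\partial_a\partial_b\Psi|\le2L$. The third derivative in a direction $v$ has absolute value at most $8L^2\sum_a\pi_a(u)|v_a|^3$.

Replace the martingale increments of $(-H_m(x+a))_{a\in A}$, from last to first, by independent copies of $(G_a/\sqrt N)_{a\in A}$. At step $i$, expand $\Psi$ about the sum $u$ of the first $i-1$ increments and the Gaussian vectors already inserted. Given the past, $u$ is independent of $c_i$. The first-order terms therefore have mean zero.

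The conditional covariance of the $i$th increment $v$ is
$$\frac{\rho_i(h_{x+a}h_{x+b})}N-\frac{\rho_i(h_{x+a})\rho_i(h_{x+b})}{N^2}.$$
The second term is at most $1.08^{2D}/N^2\ll1/N$. Lemma 3(b), with a union bound over $a,b$, shows that the expected second-order terms differ by $\ll1/N$.

Since $|v_a|\le\|h\|_\infty\ll1$, each $\pi_a$ changes by at most a factor of two between $u$ and $u+v$. The expected remainder for $v$ is thus $O(L^2\|h\|_\infty\|h^*\|_2^2/N)\ll1/N$. The expected Gaussian remainder is $O(L^2N^{-3/2}\mathbb E\max_a|G_a|^3)=O(L^2N^{-3/2}D^{9/2})\ll1/N$. Summing over $i$ proves the lemma. $\square$

### D.2 The Mean Captured Volume

Put $\tau=(1+\sqrt2+\sqrt3)/4>1.036$.

**Lemma 7.** *We have $\frac2N\sum_{i=1}^N\mathbb EH_{i-1}(c_i)\le-\tau M+o(1)$.*

*Proof.* Let $i$ belong to stage $j$. By conditional independence, the terms of $H_{i-1}(c_i)$ from stage $j$ have mean zero. So $\mathbb EH_{i-1}(c_i)=\mathbb EH_{jn}(c_i)$. Write
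$$H_{jn}(y)=\phi_j(y)-\frac j4\int h-\Delta(y),\qquad \Delta(y)=\frac1N\sum_{l\le jn}\Big(\rho_l(h_y)-\int h\Big).$$
Let $x$ be the uniform point used to select $c_i$. The selection probabilities $\pi_a$ satisfy
$$\sum_a\pi_a\phi_j(x+a)=-\frac1L\log\sum_ae^{-L\phi_j(x+a)}-\frac1L\sum_a\pi_a\log\pi_a\le\min_a\phi_j(x+a)+\frac1D.$$
The point $x$ is independent of the earlier stages. By translation invariance,
$$\mathbb EH_{jn}(c_i)\le\mathbb E\min_{a\in Q}H_{jn}(a)+2\,\mathbb E\max_{a\in Q}|\Delta(a)|+1/D.$$

We always have $|\Delta|\le1.08^D$. The ball $B(0,1/2+\eta)$ contains a center with probability at most $(1/2+\eta)^D$. Outside this event, Lemma 3(c) gives $\max_Q|\Delta|\ll1$ w.o.p. Hence $\mathbb E\max_Q|\Delta|\ll1$.

Lemma 6 now gives $\mathbb EH_{i-1}(c_i)\le-\sqrt{j/4}\,M+o(1)$. Sum over the four stages. $\square$

For measurable $A\subseteq B(0,R)$, define
$$W_A(y)=\int_AI_N\big(y+(B(x,|x|)\setminus B(0,1))\big)\,dx,\qquad W=W_{B(0,R)}.$$
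These are instances of Lemma 4 with $m=N$ and $r(x)=|x|$. For $W$, the kernel $\kappa$ is exactly $\sigma h$.

**Lemma 8.** *We have $\mathbb EW(0)\le1-\tau\sigma M+o(\sigma)$.*

*Proof.* Write $a\simeq b$ when $|a-b|\ll\sigma$. For $0<v\le L$, put $r=v^{1/D}$, $q=1-v/N$, and $F(v)=\mathbb EI_N(B(0,r))$. Ignoring the centers in $B(0,1)$ adds at most $\sum_{|c_i|<1}K(c_i)$ to the volume defining $W(0)$. This sum has mean $\ll\sigma$ by Lemma 1(c), so
$$\mathbb EW(0)\simeq\int_0^LF(v)\,dv.\tag{11}$$

Let $J_i(y)=\int_{B(0,r)}I_{i-1}(B(y+x,r))\,dx$. Apply (8) with $m=N$ and $S=B(x,r)$, take expectations, and average over $x\in\Omega$. Translation invariance gives the exact identity
$$F(v)=q^N-\frac1N\sum_{i=1}^Nq^{N-i}\big(\mathbb EJ_i(c_i)-\mathbb EJ_i(0)\big).\tag{12}$$

Let $U_i$ be the function in Lemma 4 with $m=i-1$, $A=B(0,r)$, and constant radius $r$. Its kernel is $\kappa=e^{-(i-1)v/N}K_r\mathbf 1_\Sigma$. Moreover,
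$$0\le U_i(y)-J_i(y)\le\sum_{l<i}(K\mathbf 1_{B(0,1)})(c_l-y).$$
By (2) and Lemma 1(c), the right side has mean $\ll\sigma$ both at $y=0$ and at $y=c_i$. For the latter, condition on the predecessors of $c_i$.

Lemma 4 also applies at the random point $c_i$. Indeed, the set of $y$ where its conclusions fail is determined by $c_1,\dots,c_{i-1}$ and has expected volume $O(Ne^{-cD^4})$. Since $\rho_i\le e^{D^3}\operatorname{vol}$, the point $c_i$ avoids this set w.o.p.

A predecessor lies within $1/2$ of $c_i$ with probability at most $(1/2+\eta)^D$. Use Lemma 4(a) on that event and Lemma 4(b) otherwise. We obtain
$$\mathbb EJ_i(c_i)-\mathbb EJ_i(0)\simeq-e^{-(i-1)v/N}\,\mathbb EZ_{i-1}[K_r\mathbf 1_\Sigma](c_i).$$

Now $q^N$ and $q^{N-i}e^{-(i-1)v/N}$ both equal $e^{-v}+O(L^2/N)$. For $0\le f\le K$, (2) gives $\mathbb E|Z_{i-1}[f](c_i)|\le2\int K^*\lesssim1$. Thus (12) becomes, uniformly in $v$,
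$$F(v)\simeq e^{-v}+\frac1N\sum_i\mathbb EZ_{i-1}[e^{-v}K_r\mathbf 1_\Sigma](c_i).$$
Integrating over $v$ multiplies the error by only $L=D^4$. Apply (1) and (11), discarding the negligible terms with a factor $e^{-L}$. The result is
$$\mathbb EW(0)\simeq1+\frac{2\sigma}N\sum_i\mathbb EH_{i-1}(c_i).$$
Lemma 7 completes the proof. $\square$

## E Proofs of the Main Theorems

*Proof of Theorem 2.* Choose a $0.01$-net $\mathcal U$ of the unit sphere with at most $201^D$ points. For $u\in\mathcal U$, put $A_u=\{x\in B(0,R):\langle x,u\rangle<0.3\}$. W.o.p., the following hold for all $y\in\Gamma$ and $u\in\mathcal U$.

1. The ball $B(y,2^{-1/D}R)$ contains a center.
2. If $B(y,1/2)$ contains no center, then $W(y)\le1-1.03\,\sigma M-\sigma H_N(y)$.
3. We have $W_{A_u}(y)\le1-\sigma M$.

For the first property, stage zero misses a given such ball with probability at most $e^{-L/8}$. The second follows from Lemmas 4(b) and 8, since $M\to\infty$. For the third, Lemma 3(d) and (3) give
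$$\mathbb EW(0)-\mathbb EW_{A_u}(0)\ge\tfrac13\operatorname{vol}(B(0,1)\setminus A_u)\gtrsim0.91^{D/2}.$$
Since $\sigma M\ll0.91^{D/2}$, the property follows from Lemmas 4(a) and 8.

Let $Y=\max_{y\in\Gamma}(-H_N(y))$. Lemmas 5 and 6 give $\mathbb EY\le1.01M$, and always $Y\ge-N$. Markov's inequality for $Y+N$ gives
$$\Pr[Y\le1.02M]\ge\frac{0.01M}{N+1.02M}\ge\frac1N.$$
This exceeds the probability that one of the three properties fails. Fix an outcome with all three properties and $Y\le1.02M$. Its lift $P\subset\mathbb R^D$ is periodic and has at most one point per unit volume.

Consider any challenger $y'\in\mathbb R^D$. Choose a lifted point of $\Gamma$ within $\varepsilon$ of it, and use that point as the origin. By property 1, every $x\in V(P,y')$ has $|x|\le2^{-1/D}R+2\varepsilon<R$. For every $c\in P$ with $|c|\ge1$, the inequality $|x-c|^2>|x-y'|^2\ge|x|^2-3\varepsilon$ gives
$$2\langle x,c\rangle<(1+3\varepsilon)|c|^2.$$
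Thus, for $x'=x/(1+3\varepsilon)$, the set $B(x',|x'|)\setminus B(0,1)$ contains no center. In other words, $x'$ is counted by $W(0)$.

If $B(0,1/2)$ contains no center, property 2 gives
$$\operatorname{vol}V(P,y')\le(1+3\varepsilon)^D(1-\sigma M/100).\tag{13}$$

Otherwise, let $c\in P\cap B(0,1/2)$. If $c=y'$, nothing is captured. If not, put $u_0=(c-y')/|c-y'|$ and choose $u\in\mathcal U$ within $0.01$ of $u_0$. A captured point satisfies $\langle x-y',u_0\rangle<|c-y'|/2$, so
$$\langle x,u\rangle<1/4+2\varepsilon+0.01R<0.3.$$
Hence $x'\in A_u$, and property 3 gives (13) again.

Finally, $D\varepsilon\ll\sigma$ and $M\to\infty$, so the right side of (13) is at most $1-\sigma$. Therefore $b_D\le\gamma(P)\le1-\sigma$. Lemma 1(a) and $0.87^4<16/27$ give both assertions. $\square$

*Proof of Theorem 1.* By Theorem 2 and Fact 1, we can choose $D_0$ so that $b_D<1$ in all the stated dimensions. Let $a$ and $s$ be the absolutely continuous and singular continuous masses of $\mu$. Either hypothesis implies $b_Da+4.911s<1$. Choose $\lambda_1>b_Da$ and $\lambda_2>4.911s$ with $\lambda_1+\lambda_2<1$. Then choose $t>0$ such that
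$$\lambda_1+\lambda_2+t<1,\qquad \alpha:=\max\Big\{\frac{b_Da}{\lambda_1},\frac{4.911s}{\lambda_2}\Big\}+4.911t<1.$$

By mutual singularity and inner regularity, we can write $\mu=\mu_0+\mu_1+\mu_2+\nu$, where:

- $\mu_0$ has finite support;
- $\mu_1$ and $\mu_2$ are restrictions of the absolutely continuous and singular continuous parts to disjoint compact sets $A_1$ and $A_2$;
- $\nu$ has mass at most $t^2$.

Place centers on the support of $\mu_0$. If both compact sets are nonempty, add finitely many centers so that every point of $A_1\cup A_2$ is within $d(A_1,A_2)/3$ of one. By the triangle inequality, no challenger can then capture points from both sets. The number of centers used so far does not depend on $k$.

Next allocate $\lceil\lambda_1k\rceil$ centers to $\mu_1$ using Fact 1. Allocate $\lceil\lambda_2k\rceil$ centers to $\mu_2$ and $\lceil tk\rceil$ centers to $\nu$ using Fact 2, skipping any zero measure. For large $k$, the total is at most $k$.

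Adding centers only shrinks captured regions. A challenger captures nothing from $\mu_0$, and captures mass from at most one of $\mu_1$ and $\mu_2$. Its total captured mass is therefore at most $(\alpha+o(1))/k$ as $k\to\infty$. This is below $1/k$ for all sufficiently large $k$. $\square$
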